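# How Many Peers Does Behavioral Cloning Need? A Sharp Threshold for Noisy Action Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many demonstrations record only an initial state and a list of actions, so one wrong entry can corrupt every later state. We study behavioral cloning from such logs under known deterministic dynamics. Each of $H$ actions is reported by $m$ independent peers through a fixed confusion matrix with positive entries and distinct rows. For experts whose probabilities of departing from their most likely action sum to at most $H^\beta$, we find an explicit threshold $m\sim\theta(\beta)\ln H$.

Above the threshold, every policy class that is efficiently learnable from statistical queries can be cloned in polynomial time. The confusion matrix need not be known if the correct action is always the most likely report. Below the threshold, for $\beta>0$, a class of two policies requires $\exp(H^{\Omega(1)})$ logs.

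For deterministic experts, one peer suffices statistically, but the threshold persists as a computational barrier. Below $\theta(0)\ln H$, even disjunctions over a suitable known feature map cannot be cloned efficiently. This holds unconditionally for statistical-query learners, and for all polynomial-time learners if local pseudorandom generators with polynomial stretch exist.

## 1 Introduction

Behavioral cloning (BC) learns a policy from demonstrations, which are often imperfect. Wang, Guo, Zhu and Liu [1] model weak supervision as the report of a *peer* whose mistakes follow an unknown confusion matrix. They ask whether the clean policy can still be recovered. Their BC theorem concerns two actions, a deterministic expert, and independent state–action pairs with correct states. It does not address running time.

With correct states, this is classification under label noise. The sequential difficulty appears when states must be rebuilt from the reported actions. A game replay stores a seed and the moves played, and a reasoning transcript stores a prompt and the tokens produced. In both cases, a learner that misreads one action may train on wrong states for the rest of the episode.

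Enough peers will remove all errors by voting. We ask how many peers are needed when the goal is to learn the policy. The answer depends on how random the expert is, and it can be much smaller than the number that voting requires.

We make four contributions. (1) We identify a quantity $\Delta$, the *ambiguity* of a log. For a fixed number of actions, and $\Delta$ at most a small multiple of the expert's randomness budget, the worst-case cost of noise is $e^{\Theta(\Delta)}$ up to polynomial factors. (2) We give an algorithm, ReplayBC, that attains this cost for every class efficiently learnable from statistical queries. It covers stochastic experts. (3) We prove a computational lower bound for deterministic experts, where there is no statistical obstacle. (4) We combine these results to determine the number of peers needed, including the leading constant.

### 1.1 Related Work

**Noisy Labels and Multiple Annotators.** Statistical-query (SQ) algorithms tolerate label noise [4]. Noise can be inverted inside a loss [3], and peer loss avoids specifying the rates [2]. In the multi-annotator model of [5], Chernoff information governs the recovery of labels [6]. That exponent is one endpoint of our curve. Curves of the same shape describe exact recovery of sparse signals [7]. In those problems, a decoding error does not affect other examples.

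**Behavioral Cloning.** Clean BC admits horizon-free sample bounds [9]. Sriraman et al. [10] prove an exponential offline lower bound when noisy actions are *executed*. Our expert acts correctly and only the record is noisy. Clean chains of thought can make learning tractable [11], while heterogeneous reasoners [12] or misspecification [13] can make it hard. Our hard instances have a single realizable expert.

**Techniques.** ReplayBC uses forward training [8] and signed sampling of an inverse channel, as in probabilistic error cancellation [14]. Our estimate of the confusion matrix uses the annihilating-polynomial method for mixtures [15]. The computational lower bound draws on moment matching from population recovery [16], block-by-block amplification in the spirit of [21], and the use of local generators to hide labels [17].

## 2 Policy Learning from Noisy Action Logs

### 2.1 Overview of the Setting

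There are $K\ge2$ actions, with $K$ fixed, and $H\ge2$ steps. An initial state $x$ is drawn from an unknown distribution. The state at step $t$ is $s_t=(x,a_1,\dots,a_{t-1})$, and a known efficient simulator computes its features $\phi(s_t)\in\{0,1\}^d$. The expert draws $a_t\sim\pi_E(\cdot\mid\phi(s_t))$, where $\pi_E$ belongs to a known class $\Pi$. We abbreviate this to $\pi_E(\cdot\mid s_t)$.

The expert has **randomness budget** $B\in[1,H]$ if, almost surely,
$$\sum_{t=1}^H\bigl(1-\max_a\pi_E(a\mid s_t)\bigr)\le B .$$
Deterministic experts satisfy this with $B=1$, and all experts satisfy it with $B=H$.

A statistical query with tolerance $\tau$ returns the mean of a $[-1,1]$-valued function to within $\tau$. We call $\Pi$ **efficiently SQ-learnable** if the following holds for every feature distribution and every $\pi\in\Pi$. From queries about a clean feature–action pair, an algorithm finds an efficiently evaluable $\hat\pi$ with $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\varepsilon$, using time and inverse tolerance $\mathrm{poly}(d,1/\varepsilon)$. Examples include disjunctions [4], linear thresholds [19], and softmax-linear policies with polynomially bounded weights (by SQ convex optimization [20]).

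### 2.2 Weak Supervision from Peers

**Noisy Logs.** A log is $(x,y_1,\dots,y_H)$. Given the trajectory, the reports are independent and $y_t\sim W_{a_t}$, for a finite channel $W$. Our main case is $m$ peers with a $K\times K$ confusion matrix $\mathbf C$, so that $W_a=C_a^{\otimes m}$, where $C_a$ is row $a$. The learner receives independent logs.

**Knowledge of $\mathbf C$.** All lower bounds hold when the channel is known. Section 4.2 removes this knowledge from the algorithm.

**Learning Goal.** To *clone* the expert is to output, with probability at least $2/3$, a possibly nonstationary policy whose law of $(x,a_1,\dots,a_H)$ is within total variation $\varepsilon$ of the expert's. This matches every $[0,1]$-valued trajectory reward to within $\varepsilon$. Lower bounds use $\varepsilon=1/10$.

## 3 The Peer Threshold

### 3.1 A Unified Measure of Ambiguity

Define the **ambiguity**
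$$\Delta=\max_{a\ne b}\sum_y\min\{H\,W_a(y),\;B\,W_b(y)\}.$$
Up to constants, this is the expected number of decoding mistakes when about $B$ copies of action $b$ are scattered among $H$ copies of action $a$.

For $\mathbf C$ with positive entries and distinct rows, define
$$\Psi_{ab}(\lambda)=-\ln\sum_c C_a(c)^{1-\lambda}C_b(c)^\lambda,\qquad
\theta(\beta)=\max_{a\ne b}\ \inf_{0<\lambda<1}\frac{1-\lambda+\lambda\beta}{\Psi_{ab}(\lambda)} .$$

**Theorem 1 (Peer threshold).** *Fix such a matrix $\mathbf C$, $\beta\in[0,1]$ and $\gamma\in(0,1)$. The following hold as $H\to\infty$.*

1. *If $m\ge(1+\gamma)\theta(\beta)\ln H$, every expert with budget $H^\beta$ in an efficiently SQ-learnable class can be cloned with $\mathrm{poly}(H,d,m,1/\varepsilon)$ logs, time and simulator calls. If $C_a(a)>C_a(c)$ for all $c\ne a$, the learner need not know $\mathbf C$.*
2. *If $\beta>0$ and $m\le(1-\gamma)\theta(\beta)\ln H$, some class of two policies with budget $H^\beta$ requires $\exp(H^{\gamma\beta-o(1)})$ logs.*
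3. *If $m\le(1-\gamma)\theta(0)\ln H$, deterministic disjunction policies over a suitable simulator cannot be cloned with polynomially many statistical queries of inverse-polynomial tolerance. Under Assumption 1 in Section 5, no polynomial-time learner can clone them.*

The ratio $\Psi_{ab}(\lambda)/(1-\lambda)$ is a Rényi divergence, which increases to $\mathrm{KL}(C_b\|C_a)$ as $\lambda\to1$. The endpoints are therefore
$$\theta(0)=\frac1{\min_{a\ne b}\mathrm{KL}(C_b\|C_a)},\qquad
\theta(1)=\frac1{\min_{a\ne b}\max_\lambda\Psi_{ab}(\lambda)} .$$
The second denominator is the smallest Chernoff information between two rows.

Theorem 1 follows from Theorems 2–5 below and the next lemma, proved in Appendix A.

**Lemma 1.** *Let $B=H^\beta$. The three conditions on $m$ in Theorem 1 imply, respectively:*

1. *$\Delta\le H^{-\Omega(1)}$;*
2. *$\Delta\ge H^{\gamma\beta-o(1)}$;*
3. *for some fixed $\delta>0$ and $a\ne b$,*
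$$\sum_y\min\{H^{1-\delta}W_a(y),W_b(y)\}\ge1-H^{-\delta}.\tag{1}$$

### 3.2 Overview of the Idea: Let the Student Vote

**Intuition.** A partly trained student can predict the expert's usual action. Peers are needed only to detect exceptions. They should raise false alarms at rate about $1/H$, but may miss true exceptions at rate about $1/B$. Meeting these unequal requirements takes $\theta(\beta)\ln H$ peers. We cancel the remaining errors with signed weights, so that they do not bias later training.

**Toy Example.** Take two actions and peers that err with probability $0.2$. Then $\theta(0)\approx1.20$ and $\theta(1)\approx4.48$. With $1.25\ln H$ peers, majority voting leaves $H^{0.72\ldots}$ wrong actions per log. Deterministic experts in efficiently SQ-learnable classes can nevertheless be cloned in polynomial time. With $1.15\ln H$ peers, part 3 of Theorem 1 applies.

## 4 ReplayBC: Cloning Above the Threshold

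### 4.1 Signed Replay

Given a guessed action $g$, assign weight $v_g=H$ to it and weight $v_c=B$ to every other action. Decode a report by
$$\mathrm{dec}_g(y)=\arg\max_c\,v_cW_c(y).$$
Let $M_g(a,c)=\mathbb P_{y\sim W_a}[\mathrm{dec}_g(y)=c]$ and $T_g=M_g^{-1}$.

Fix guessing rules $g_1,\dots,g_t$, each a function of the state. A **signed replay** of a log starts at $x$ with weight $w=1$. At each step $i\le t$:

1. Compute $g=g_i(\hat s_i)$ at the reconstructed state, and set $c=\mathrm{dec}_g(y_i)$.
2. Draw $\hat a_i$ with probability proportional to $|T_g(c,\hat a_i)|$, and advance the simulator.
3. Multiply $w$ by $\mathrm{sign}(T_g(c,\hat a_i))\,\|T_g(c,\cdot)\|_1$.

An action that differs from its guess is a *surprise*. Let $G_t$ be the set of histories with at most
$$B'=2B+4+\ln(4/\varepsilon)$$
surprises before step $t$.

**Lemma 2.** *If $\Delta\le B/(16K)$, every $M_g$ is invertible. For all guessing rules and every bounded $F$,*
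$$\mathbb E[wF(\hat s_t,\hat a_t)]=\mathbb E F(s_t,a_t),\qquad
\mathbb E\bigl[w^2\mathbf 1\{\hat s_t\in G_t\}\bigr]\le\frac4\varepsilon\,e^{120K\Delta}.$$

**Algorithm 1 (ReplayBC).** For $t=1,\dots,H$:

1. For $i<t$, let $g_i$ be the most likely action under $\hat\pi_i$. Choose $g_t$ arbitrarily.
2. Run the SQ learner for $\Pi$ with accuracy $\varepsilon/(4H)$. Answer each query $\psi$ from fresh signed replays, using the ratio of empirical means
$$\frac{\widehat{\mathbb E}[w\,\mathbf 1\{\hat s_t\in G_t\}\,\psi(\phi(\hat s_t),\hat a_t)]}{\widehat{\mathbb E}[w\,\mathbf 1\{\hat s_t\in G_t\}]}.$$
3. Call the output $\hat\pi_t$.

**Theorem 2.** *Let $\Pi$ be efficiently SQ-learnable, let the expert have budget $B$, and let $W$ be known with $\Delta\le B/(16K)$. Given the decoders and the matrices $T_g$, ReplayBC clones the expert with probability at least $9/10$. It uses $e^{120K\Delta}\,\mathrm{poly}(H,d,1/\varepsilon)$ logs, time, and calls to the simulator and decoders.*

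For $m$ peers, the matrices and $\Delta$ can be computed by enumerating at most $(m+1)^K$ vectors of vote counts.

### 4.2 Robustness to Unknown Noise

Let $\tilde a^1,\dots,\tilde a^{2K}$ be reports of $2K$ peers at a uniformly random step, and let $e_c$ denote a standard basis vector. Score a candidate matrix $\mathbf C'$ by
$$\mathrm{CA}(\mathbf C')=\mathbb E\prod_{c=1}^K\bigl\langle e_{\tilde a^{2c-1}}-C'_c,\ e_{\tilde a^{2c}}-C'_c\bigr\rangle.\tag{2}$$
Each factor is the agreement of two peers, centered at a candidate row. The score is thus a higher-order form of the correlated agreement in [1, 2]. It vanishes at the true matrix, whatever the expert's action frequencies.

**Theorem 3.** *Under the conditions of Theorem 1(1), including $C_a(a)>C_a(c)$ for $c\neq a$, minimizing an empirical version of (2) and then running ReplayBC clones the expert in polynomial time without knowledge of $\mathbf C$.*

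Appendix B proves the results of this section.

## 5 Limits Below the Threshold

**Stochastic Experts.** The exponential dependence in Theorem 2 is necessary for every channel.

**Theorem 4.** *For every $W$ and $B\in[1,H]$, there is a class of two policies with budget $B$ for which cloning requires at least $e^{\Delta/2}/3$ logs.*

**Deterministic Experts.** No such statistical bound holds for finite deterministic classes. With one peer, let $\rho=\max_{a\ne b}\sum_c\sqrt{C_a(c)C_b(c)}<1$. Suppose a policy's rollout is wrong with probability more than $\varepsilon$. By Markov's inequality for the square root of the likelihood ratio, its likelihood on $N$ logs reaches the expert's with probability at most $(1-\varepsilon(1-\rho))^N$. Maximum likelihood therefore needs only $O(\log|\Pi|/\varepsilon)$ logs.

The obstacle is computational. For general algorithms we use the following standard assumption (see, e.g., [18]).

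**Assumption 1 (Local generators).** For every $s$ there are a constant $k$ and maps $\mathsf G:\{0,1\}^n\to\{0,1\}^{n^s}$ such that each output bit depends on at most $k$ input bits. On a uniform input, polynomial-size circuits distinguish the output from uniform with only negligible advantage.

A *disjunction policy* plays $a$ if some feature in a fixed set is active, and plays $b$ otherwise.

**Theorem 5.** *Suppose (1) holds for a fixed $\delta>0$ and all large $H$. Fix $c$, and consider a learner of either type:*

- *it makes at most $H^c$ statistical queries about a log, with tolerance $H^{-c}$;*
- *it receives logs, runs in time $H^c$ and outputs a circuit, and Assumption 1 holds.*

*There are instances with a disjunction expert, and with $d$ and the length of $x$ at most $H^4$, on which the learned policy matches the expert's final action with probability at most $1/2+o(1)$. The simulator uses only table lookups and modular sums.*

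**Why Is It Hard?** The initial state holds several encoded copies of each action, and the expert's secret decodes only some of them correctly. Sparse earlier actions secretly point to a good copy. The first pointer is the difficulty, because nothing precedes it to select its copy. We generate episodes backward in time and insert an earlier pointer whenever one is needed. Moment matching hides these insertions, and the insertion process dies out before reaching the start of the episode. Appendix C proves Theorems 4 and 5.

## 6 Conclusion

We determined, to first order, how many independent peers make noisy action logs usable for efficient cloning of SQ-learnable policies. The constant moves from inverse Kullback–Leibler divergence for deterministic experts to inverse Chernoff information for arbitrary ones. At the deterministic endpoint, the lower bound against non-SQ algorithms relies on Assumption 1.

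The results require known deterministic dynamics and a fixed number of actions. The width of the transition, and the threshold for particular natural feature maps, remain open.

## Broader Impacts

These are asymptotic, worst-case results, and we report no experiments. Human annotators often make correlated mistakes, so the threshold should not be used directly as an annotation budget.

## Appendix A: Proof of Lemma 1

**Part 1.** Since $\min\{u,v\}\le u^{1-\lambda}v^\lambda$, the sum for the pair $(a,b)$ is at most $H^{1-\lambda+\lambda\beta}e^{-m\Psi_{ab}(\lambda)}$. Choose a fixed $\lambda\in(0,1)$ with
$$\frac{1-\lambda+\lambda\beta}{\Psi_{ab}(\lambda)}\le(1+\gamma/2)\,\theta(\beta).$$
The bound is then at most a fixed negative power of $H$.

**Part 2.** Discarding peers cannot decrease $\Delta$. We may therefore take $m=\lfloor\rho\ln H\rfloor$ with $\rho=(1-\gamma)\theta(\beta)$. Choose the pair attaining $\theta(\beta)$. The Gibbs variational identity gives
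$$\Psi_{ab}(\lambda)=\min_Q\{(1-\lambda)\mathrm{KL}(Q\|C_a)+\lambda\,\mathrm{KL}(Q\|C_b)\}.$$
By the minimax theorem,
$$\max_Q\min\{1-\rho\,\mathrm{KL}(Q\|C_a),\ \beta-\rho\,\mathrm{KL}(Q\|C_b)\}
=\min_{\lambda\in[0,1]}\{1-\lambda+\lambda\beta-\rho\Psi_{ab}(\lambda)\}\ge\gamma\beta .$$
Round a maximizer to an empirical distribution $Q'$ of $m$ reports. Both $W_a$ and $W_b$ are constant on the sequences with this empirical distribution. For $c\in\{a,b\}$, those sequences have total $W_c$-probability at least $(m+1)^{-K}e^{-m\mathrm{KL}(Q'\|C_c)}$ [22]. They alone contribute $H^{\gamma\beta-o(1)}$ to $\Delta$.

**Part 3.** Choose the pair minimizing $\mathrm{KL}(C_b\|C_a)$. Under $W_b$, the variable $\ln(W_b/W_a)$ is a sum of $O(\ln H)$ bounded independent terms, with total mean at most $(1-\gamma)\ln H$. By Hoeffding's inequality, it exceeds $(1-\gamma/2)\ln H$ with probability at most $H^{-c_0}$, for some $c_0>0$. Take $\delta=\min\{\gamma/2,c_0\}$. ∎

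## Appendix B: Analysis of ReplayBC

### B.1 Proof of Lemma 2

If $\mathrm{dec}_g(y)=c$, then $v_aW_a(y)\le v_cW_c(y)$. For $a\ne c$, both weights are at most $H$ and at least one equals $B$. Hence $v_aM_g(a,c)\le\Delta$.

Row $a$ of $I-M_g$ therefore has $\ell_1$ norm at most $2K\Delta/v_a\le1/8$. The Neumann series shows that $T_g$ exists and that its rows have norm at most $2$. From $T_g-I=(I-M_g)T_g$ we obtain
$$\|T_g(c,\cdot)-e_c\|_1\le4K\Delta/v_c.\tag{3}$$

**Mean.** Condition on the true trajectory. A fixed candidate sequence $a'_1,\dots,a'_t$ determines the guesses $g_i$ along it. Independence of the reports gives
$$\mathbb E[w\mathbf 1\{\hat a_{\le t}=a'\}]=\prod_{i\le t}(M_{g_i}T_{g_i})(a_i,a'_i)=\mathbf 1\{a'=a_{\le t}\}.$$
This proves unbiasedness.

**Second moment.** Put $u=4K\Delta/B\le1/4$, and track
$$Z=w^2(1-2u)^{\text{number of reconstructed surprises}}.$$
Given the past and the decoded symbol $c$, one step multiplies $Z$ in expectation by
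$$\|T_g(c,\cdot)\|_1\sum_{a'}|T_g(c,a')|\,(1-2u)^{\mathbf 1\{a'\ne g\}}.$$
By (3), this is at most $(1+4K\Delta/H)^2$ if $c=g$. It is at most $(1+u)(1-2u+u)\le1$ otherwise. Thus $\mathbb EZ\le e^{8K\Delta}$.

On $G_t$ there are at most $B'+1\le7B+\ln(4/\varepsilon)$ surprises through step $t$. Since $(1-2u)^{-1}\le e^{4u}$,
$$\mathbb E[w^2\mathbf 1\{\hat s_t\in G_t\}]\le e^{8K\Delta+4u(B'+1)}\le(4/\varepsilon)\,e^{120K\Delta}.\qquad∎$$

### B.2 Proof of Theorem 2

Probabilities below refer to a fresh expert trajectory, with the policies already learned held fixed. Write $d_i=\mathrm{TV}(\hat\pi_i(\cdot\mid s_i),\pi_E(\cdot\mid s_i))$. We show by induction that, if all empirical means are accurate,
$$\mathbb E[\mathbf 1_{G_i}d_i]\le\varepsilon/(4H).\tag{4}$$

Assume (4) for $i<t$. The sum $U=\sum_{i<t}\mathbf 1_{G_i}d_i$ exceeds $1$ with probability at most $\varepsilon/4$. Since $g_i$ is a mode of $\hat\pi_i$, the conditional probability $p_i$ of a surprise satisfies
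$$p_i\le1-\max_a\pi_E(a\mid s_i)+2d_i .$$
Let $X=\sum_{i<t}\mathbf 1_{G_i}\mathbf 1\{\text{surprise at }i\}$ and $A=\sum_{i<t}\mathbf 1_{G_i}p_i$. Then $A\le B+2U$. Successive conditioning gives $\mathbb Ee^{X-2A}\le1$.

Outside $G_t$ we have $X>B'$. If also $U\le1$, then $X-2A\ge\ln(4/\varepsilon)$. Markov's inequality yields
$$\mathbb P(G_t^c)\le\varepsilon/2\le1/2.\tag{5}$$

The event $G_t$ depends only on $s_t$. Conditional on it, the action is still drawn from $\pi_E$, so the SQ guarantee applies to this conditional law. By Lemma 2 and (5), estimating numerator and denominator to within $\tau/8$ answers a query with tolerance $\tau\le1$. This proves (4) at step $t$.

There are polynomially many estimates. By Lemma 2 and Chebyshev's inequality, $e^{120K\Delta}\mathrm{poly}(H,d,1/\varepsilon)$ logs make all of them accurate with probability at least $9/10$.

Finally, couple the student's action maximally with the expert's at each expert state. The events $G_t$ decrease with $t$, so the probability of any disagreement is at most
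$$\mathbb P(G_H^c)+\sum_t\mathbb E[\mathbf 1_{G_t}d_t]\le\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 3

For large $H$ we have $m\ge2K$ and, by Lemma 1, $\Delta\le1/(32K)$. Let $N$ be the number of logs in Theorem 2 at ambiguity $1/(16K)$, and put $\xi=(NHm)^{-3}$.

The candidates are the stochastic matrices $\mathbf C'$ whose entries are multiples of $\xi$, whose rows have a maximum on the diagonal, and whose ambiguity is at most $1/(16K)$. They can be listed in polynomial time. Rounding $\mathbf C$ changes its ambiguity by $O(Hm\xi)$, so its rounding is a candidate for large $H$.

Let $p_a$ be the frequency of action $a$ at a uniformly random step. Conditional independence of the peers gives
$$\mathrm{CA}(\mathbf C')=\sum_ap_a\prod_c\|C_a-C'_c\|_2^2 .$$
The product in (2) is bounded by $2^K$ in absolute value. Polynomially many logs therefore estimate all scores to within $\xi$, with probability at least $0.99$. The empirical minimizer $\widehat{\mathbf C}$ then satisfies $\mathrm{CA}(\widehat{\mathbf C})=O(\xi)$.

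For $c\ne a$, the diagonal conditions imply
$$\|C_a-\widehat C_c\|_2\ge\bigl(C_a(a)-C_a(c)\bigr)/\sqrt2 ,$$
which is a positive constant. Hence $\sum_ap_a\|C_a-\widehat C_a\|_1=O(\sqrt\xi)$.

It follows that $N$ fresh logs generated with $\mathbf C$ are within total variation $O(NHm\sqrt\xi)=o(1)$ of logs generated with $\widehat{\mathbf C}$. Run ReplayBC with $\widehat{\mathbf C}$ and apply Theorem 2. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 4

Take the pair $(a,b)$ attaining $\Delta$, and let $p=B/(2H)$. At each of the first $H-1$ steps, both experts play $b$ with probability $p$ and $a$ otherwise. At the last step, one expert plays $b$ exactly when the number of earlier $b$'s is odd, and the other does the opposite. The features are the time and this parity.

Both experts have budget $B$, and their trajectory laws have disjoint supports. Even if the last action is revealed exactly, the total variation between their logs is at most
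$$\|(1-p)W_a-pW_b\|_1^{H-1}
=\Bigl(1-2\sum_y\min\{(1-p)W_a(y),pW_b(y)\}\Bigr)^{H-1}
\le(1-\Delta/H)^{H-1}\le e^{-\Delta/2}.$$
Cloning identifies the expert with probability at least $2/3$, which requires $Ne^{-\Delta/2}\ge1/3$. ∎

### C.2 Two Tools for Theorem 5

Set $n=\lfloor H/\ln^9H\rfloor$. The constants $h$ and $s$ below are chosen last, in terms of $c$ and $\delta$.

**Encoding an action.** Let $\mathsf G$ have $S\ge n^s$ output bits, each a nonconstant function of at most $k$ input bits. Against time-bounded learners, use Assumption 1. Against SQ learners, use all parities of exactly $k=s+1$ inputs.

For a key $\sigma\in\{0,1\}^n$, encode an action as follows.

1. Choose a uniform index $i$ subject to $\mathsf G_i(\sigma)=0$ for action $a$, or $\mathsf G_i(\sigma)=1$ for action $b$.
2. Choose a uniform assignment to the variables of $\mathsf G_i$ that makes it equal to $1$. Output this assignment as a list of literals.

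A *null encoding* uses an unconditioned uniform index. If $\mathsf G(\sigma)$ is a constant string, use null encodings. This event has negligible probability under Assumption 1, and probability at most $1/S$ for parities.

The expert plays $a$ if some listed literal is false under $\sigma$, and $b$ otherwise. When $\mathsf G(\sigma)$ is nonconstant, an encoding of $a$ is always decoded correctly. An encoding of $b$ is decoded correctly with probability at least $2^{-k}$.

**Lemma 3.** *Let $\sigma$ be uniform.*

1. *Under Assumption 1, encodings of any $N=\mathrm{poly}(n)$ prescribed actions are distinguishable from null encodings by polynomial-size circuits with advantage at most $6N^2/S+n^{-\omega(1)}$.*
2. *For parities, fix an action and a function $\psi$ with values in $[-1,1]$. Then $\mathbb E_\sigma|\mathbb E_{\rm enc}\psi-\mathbb E_{\rm null}\psi|=O(S^{-1/2})$.*

*Proof.* For part 1, replace $\mathsf G(\sigma)$ by a uniform string, and choose indices by rejection sampling. Until an index repeats, acceptance is a fresh fair coin independent of the index. The number of draws has second moment at most $6N^2$, so a repeat has probability at most $6N^2/S$.

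For part 2, average $\psi$ over the assignment to obtain a function of $i$. Write $\chi_i=(-1)^{\mathsf G_i(\sigma)}$. The absolute difference of the means is
$$\frac{|\mathbb E_i[(\psi-\mathbb E\psi)\chi_i]|}{1\pm\mathbb E_i\chi_i}.$$
By orthogonality of parities, the numerator and $\mathbb E_i\chi_i$ both have second moment at most $1/S$. The denominator is below $1/2$ with probability at most $4/S$, and the difference never exceeds $2$. ∎

**Lemma 4.** *For fixed $h$ and any $\zeta\in(0,1)$, there are $M=O_h(1/\zeta)$, $\kappa_0\in(0,\zeta]$, and distributions $\mu,\nu$ on $\{0,1\}^M\setminus\{0\}$ with the following property. The laws $\nu$ and $(1-\kappa_0)\delta_0+\kappa_0\mu$ agree on all monomials of degree at most $h$. Here $\delta_0$ is the point mass at zero.*

*Proof.* For an integer $A\ge2$, Lagrange interpolation gives
$$P(1)=\sum_{i=0}^hc_iP(iA)\qquad\text{whenever }\deg P\le h .$$
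The coefficients satisfy $\sum_ic_i=1$, $c_0,c_1>0$, $c_0=1-O_h(1/A)$, and $|c_i|=O_h(1/A)$ for $i\ge1$.

Move the negative terms to the left and normalize. This gives two laws on integers with equal moments through degree $h$. The left law has no mass at zero. The right law has mass $1-\kappa_0$ at zero, where $0<\kappa_0=O_h(1/A)$.

Take $A=\Theta_h(1/\zeta)$ and $M=hA$, and draw a uniform string of the sampled Hamming weight. The conditional mean of a monomial of degree at most $h$ is a polynomial of degree at most $h$ in that weight. ∎

### C.3 The Hard Instance

Put $\ell=\lceil\ln^2H\rceil$, $\kappa=1/(2\ell)$ and $J=2\ell^2$. Apply Lemma 4 with $\zeta=\kappa/24$, so that $M=O_h(\ell)$.

**Layout.** A *segment* has $\ell n$ steps, a *cell* has $h$ segments, and a *block* has $M$ cells. An episode ends with $J$ blocks followed by one final step. These occupy $O_h(n\ln^8H)\le H$ steps. Any earlier steps have zero features and play no role. A *unit* is a cell or the final step.

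A cell is *blank* if all its actions are $a$. It is *marked* if each segment contains exactly one $b$ and otherwise only $a$. Its *pointer* is the sum, modulo $\ell$, of the positions of its $b$'s within their segments.

**Simulator and expert.** For each used step $t$ and each copy $r\in\{0,\dots,\ell-1\}$, draw an independent key $\sigma_{t,r}$. The keys are shared by all episodes. The initial state is a table whose entry $x[t,r]$ lists literals over the variables of $\sigma_{t,r}$.

At step $t$, the simulator returns the indicator vector of the literals in $x[t,r]$. Here $r$ is the pointer of the most recent completed cell containing a $b$, or $0$ if there is none. The expert is the disjunction of all features whose literals are false under the keys. The dimension is at most $2nH\ell$, and the size bounds in Theorem 5 hold.

**Sampling the table.** We choose *intended actions* backward in time. Each entry $x[t,r]$ independently encodes the intended action at $t$ under $\sigma_{t,r}$.

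Copy $r$ of a unit is *good* if all its entries decode correctly. Every copy of a blank cell is good. Every copy of any unit is good with probability at least $q=2^{-kh}$, independently across copies. Here and in Lemma 5 we assume that no $\mathsf G(\sigma_{t,r})$ is constant.

The sampler maintains a required pointer $r$ and a number $\alpha\in[0,2]$. It first chooses the final action uniformly from $\{a,b\}$ and encodes it. It sets $r$ to the least good copy and sets $\alpha=1$.

For blocks $J,J-1,\dots,1$, define
$$\alpha'=\frac{(1-2\kappa)\alpha}{1-\alpha\kappa},$$
and choose a pattern $z\in\{0,1\}^M$ by one of two rules.

- **Ordinary rule**, used if $r=0$ or $\alpha<1/8$. With probability $\alpha\kappa$, draw $z\sim\mu$ and set $\alpha\leftarrow1$. Otherwise set $z=0$ and $\alpha\leftarrow\alpha'$.
- **Rescue rule**, used in all other cases. Let
$$\omega=\frac{\alpha\kappa-\kappa_0}{1-\kappa_0},\qquad \alpha''=1+\frac{\kappa_0(1-\omega)(1-\alpha')}{\omega}.$$
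With probability $\omega$, draw $z\sim\mu$ and set $\alpha\leftarrow\alpha''$. Otherwise draw $z\sim\nu$ and set $\alpha\leftarrow\alpha'$.

Then generate the block's cells from last to first. Cell $i$ is blank if $z_i=0$. If $z_i=1$, choose a uniform marked cell with pointer $r$, encode it, and replace $r$ by its least good copy. Whenever a unit has no good copy, set $r=0$.

These rules are well defined. We have $(1-2\kappa)\alpha\le\alpha'\le\alpha$. In a rescue, $\alpha\kappa\ge3\kappa_0$, so $\omega\ge2\kappa_0$ and $\alpha''\in[1/2,3/2]$. Substitution also gives
$$(1-\omega)(1-\kappa_0)=1-\alpha\kappa,\qquad
\kappa_0(1-\omega)+\omega=\alpha\kappa,\qquad
\kappa_0(1-\omega)\alpha'+\omega\alpha''=\alpha\kappa.\tag{6}$$

**Lemma 5.** *The expert executes the intended actions except with probability $e^{-\Omega(\ell)}$.*

*Proof.* Exclude three events.

1. Some unit has no good copy. This has probability at most $(JM+1)(1-q)^\ell$.
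2. Some $\ell$ consecutive blocks all have nonzero patterns and each leaves $r\ne0$. A nonzero block leaves $r=0$ whenever copy $0$ of its earliest marked cell is good. So this event has probability at most $J(1-q)^\ell$.
3. The sampler ends with $\alpha\ge1/8$. By (6), both rules multiply the conditional mean of $\alpha$ by $1-\kappa$. So this event has probability at most $8(1-\kappa)^J\le8e^{-\ell}$.

Consider a maximal run of block boundaries at which $r\ne0$. It begins at initialization or after a nonzero ordinary block, so it begins with $\alpha=1$. After $i$ further rescue blocks, $\alpha\ge\frac12(1-1/\ell)^i$.

Rescue blocks have nonzero patterns, so excluding event 2 gives $i<\ell$ within the run. By induction, $\alpha\ge1/8$ and the rescue rule applies throughout the run. Excluding event 3 therefore forces the sampler to end with $r=0$.

Now run the expert forward. Blank cells decode correctly under every copy. Copy $0$ is good for the first unit containing a $b$. Each marked cell points to a good copy of the next such unit. The claim follows by induction over the units. ∎

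### C.4 The Logs Hide Pointers and Rescues

All norms in this subsection are $\ell_1$ norms of signed measures.

**Segments.** Let $Q_\varnothing$ be the law of the reports in an all-$a$ segment. Let $Q_v$ be their law when one $b$ is placed uniformly among the $n$ positions congruent to $v$ modulo $\ell$.

Split $W_b$ into $W'=\min\{H^{1-\delta}W_a,W_b\}$ and a remainder, whose mass is at most $H^{-\delta}$ by (1). Under $W_a$, the ratio $W'/W_a$ has mean in $[1-H^{-\delta},1]$ and second moment at most $H^{1-\delta}$. The corresponding part of $Q_v$ has density, relative to $Q_\varnothing$, equal to an average of $n$ independent such ratios. Hence
$$\|Q_v-Q_\varnothing\|\le\eta:=\sqrt{H^{1-\delta}/n}+2H^{-\delta}=H^{-\delta/2+o(1)}.$$

**Cells.** Let $\bar Q$ be the average of the $Q_v$. Put $V_0=Q_\varnothing^{\otimes h}$ and $V_1=\bar Q^{\otimes h}$.

In a marked cell with a given pointer, every proper subset of the $h$ residues is independent and uniform. Expand $\bigotimes_i[\bar Q+(Q_{v_i}-\bar Q)]$ and average over the residues. All mixed terms vanish. Thus, for every pointer,
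$$\|\text{law of a marked cell's reports}-V_1\|\le(2\eta)^h.\tag{7}$$

**Blocks.** For a law $\sigma$ on patterns, write $V[\sigma]=\mathbb E_{z\sim\sigma}\bigotimes_iV_{z_i}$. Expand each factor as $V_0+z_i(V_1-V_0)$. We have $\|V_1-V_0\|\le h\eta$, and Lemma 4 cancels all terms of degree at most $h$. For large $H$,
$$\bigl\|V[\nu]-(1-\kappa_0)V[\delta_0]-\kappa_0V[\mu]\bigr\|\le\sum_{i>h}(Mh\eta)^i\le2(Mh\eta)^{h+1}.\tag{8}$$

**Ideal prefixes.** Define a law on the reports of the first $j$ blocks by
$$I_j(\alpha)=(1-\alpha\kappa)\,I_{j-1}(\alpha')\otimes V[\delta_0]+\alpha\kappa\,I_{j-1}(1)\otimes V[\mu],$$
with $I_0$ the law of the empty sequence. Since $(1-\alpha\kappa)\alpha'=(1-2\kappa)\alpha$, induction shows that $I_j(\alpha)$ is affine in $\alpha$.

The corresponding law for a rescue is
$$(1-\omega)\,I_{j-1}(\alpha')\otimes V[\nu]+\omega\, I_{j-1}(\alpha'')\otimes V[\mu].\tag{9}$$
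Replace $V[\nu]$ as in (8). By (6), the factor of $V[\delta_0]$ becomes $(1-\alpha\kappa)I_{j-1}(\alpha')$. By (6) and affinity, the factor of $V[\mu]$ becomes
$$\kappa_0(1-\omega)I_{j-1}(\alpha')+\omega I_{j-1}(\alpha'')=\alpha\kappa\, I_{j-1}(1).$$
Therefore (9) is within $2(Mh\eta)^{h+1}$ of $I_j(\alpha)$.

### C.5 Proof of Theorem 5

The *view* of an episode consists of its table, its reports and its final action. By Lemma 5 we may use intended actions in place of executed ones.

In hybrid $j$, generate all units after block $j$ by the real sampler. Fill the first $j$ blocks with null encodings, and draw their reports from $I_j(\alpha)$, using the sampler's current $\alpha$. Hybrid $0$ is the real view.

To pass from hybrid $j-1$ to hybrid $j$, process the cells of block $j$ in forward order, making two changes to each.

1. **Replace its entries by null encodings, one key at a time.** In the sampler, these entries affect only earlier marked cells and the rules for earlier blocks. That dependence has already been removed from the view. The cell's own intended actions are independent of its keys. We may therefore fix all other randomness and apply Lemma 3.
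2. **Replace its reports by a draw from $V_{z_i}$.** Its mark positions now affect only its own reports, so (7) applies.

After all cells are processed, condition on the later units. Under the ordinary rule, the reports of the first $j$ blocks have exactly the law $I_j(\alpha)$. Under the rescue rule they have law (9), which we replace by $I_j(\alpha)$.

After hybrid $J$, replace the final step's entries by null encodings as well. The resulting *ideal view* does not depend on the keys. Its table is independent of its uniform final action, so every policy predicts that action with probability at most $1/2$.

There are at most $H\ell$ applications of Lemma 3. The other replacements cost at most
$$JM(2\eta)^h+2J(Mh\eta)^{h+1}=H^{-h\delta/2+o(1)}$$
per episode. Choose $h$, and then $s$, large enough that this quantity, $H\ell S^{-1/2}$ and $H\ell(H^c+1)^2/S$ are all $o(H^{-2c})$. The exceptional keys excluded in C.3 also have probability $o(H^{-2c})$. These choices do not change the $H^4$ bound on instance size.

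**Time-bounded learners.** Apply the hybrids simultaneously to at most $H^c$ training episodes and one test episode, using Lemma 3(1). A polynomial-size circuit can train the learner, run its policy on the test table, and compare final actions. Its success probability changes by $o(1)$ between the real and ideal views. The real success probability, averaged over keys, is thus at most $1/2+o(1)$. Some fixed choice of keys satisfies the same bound.

**SQ learners.** For any fixed $[-1,1]$-valued function $\psi$ of a view, the hybrids and Lemma 3(2) give
$$\mathbb E_{\rm keys}\bigl|\mathbb E_{\rm real}\psi-\mathbb E_{\rm ideal}\psi\bigr|=o(H^{-2c}).$$
Fix the learner's coins and answer its queries with their ideal values. Its queries and output then do not depend on the keys. By Markov's inequality and a union bound, all answers are valid to tolerance $H^{-c}$ for a $1-o(1)$ fraction of keys.

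The output policy's accuracy on the final action is one more such function, and its ideal value is at most $1/2$. Averaging over the coins gives fixed keys and a valid oracle for which the real accuracy is at most $1/2+o(1)$. ∎

Cloning with $\varepsilon=1/10$ would match the final action with probability at least $\frac23\cdot\frac9{10}=\frac35$. Theorem 5 and Lemma 1 therefore give part 3 of Theorem 1.
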